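\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\G{\boldsymbol{G}}
\newcommand\B{\mathcal{B}}
\newcommand\C{\mathcal{C}}
\newcommand\err{\mathtt{err}}
\newcommand\dout{\deg_{\mathrm{out}}}

\title{A short proof of rapid mixing for colourings and\\ independent sets of $G(n,d/n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Efthymiou proved that, for large fixed $d$, a block dynamics samples the
$k$-colourings of $G(n,d/n)$ when $k\geq \frac{11}{2}d$, and the hard-core
model when $\lambda\leq\frac{1-\epsilon}{2d}$. Its blocks are trees with at
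most one extra edge, and it mixes in $O(n\ln n)$ steps. We give a short,
elementary proof of this theorem. It treats the two models together and covers
the wider ranges $k\geq(2+\epsilon)d$ and $\lambda\leq\frac{1-\epsilon}{d}$,
which are known from later work.

The non-trivial blocks are the components of the set of vertices that lie on
``heavy'' paths. A Vitali covering argument reduces their analysis to a first
moment estimate. The effect of a disagreement on a block is then bounded by one
induction, which needs no separate case for the extra edge.
\end{abstract}

\section{Introduction}

\noindent{\em
Throughout, $\G=G(n,d/n)$ is the graph on $V=\{1,\ldots,n\}$ whose edges are
present independently, each with probability $d/n$. The number $d$ is a large
constant and $n$ tends to infinity.

An event holds {\em with high probability (w.h.p.)} when its probability is
$1-o(1)$.}

\medskip\noindent
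We study two Gibbs distributions on $\G$. In the {\em colouring model} all
proper $k$-colourings are equally likely. In the {\em hard-core model} with
fugacity $\lambda>0$, an independent set of size $s$ has probability
proportional to $\lambda^s$. On a graph of bounded degree, Path Coupling
\cite{BD} gives a sampler for either model in a few lines, provided that $k$ and
$1/\lambda$ are large compared to the maximum degree. The maximum degree of $\G$
grows with $n$, so conditions that involve $d$ alone require a way of dealing
with the rare vertices of high degree.

Dyer, Flaxman, Frieze and Vigoda \cite{DFFV} proposed to update blocks of
vertices, keeping those of high degree far from the block boundaries. Mossel and
Sly \cite{MS} made this work with a number of colours independent of $n$.
Efthymiou \cite{Eft} chose the blocks by weighting the paths of $\G$, and obtained
rapid mixing for $k\geq\frac{11}{2}d$ and $\lambda\leq\frac{1-\epsilon}{2d}$.
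This is the theorem that we reprove.

Both bounds have since been improved. Yin and Zhang \cite{YZ} sample colourings
for $k\geq 3d+O(1)$ by correlation decay. Efthymiou, Hayes,
\v{S}tefankovi\v{c} and Vigoda \cite{EHSV} prove rapid mixing for
$k\geq(2+\epsilon)d$ on their way to $k\geq 1.764d$, and they double the range of
$\lambda$. Li and Yang \cite{LY} and Schiller \cite{Sch} reach $k\geq(1+\epsilon)d$.
Galanis and Zhang \cite{GZ} reach $k\geq d/\ln d$, with an error
$n^{-\omega(1)}$ in place of a prescribed one. For the hard-core model, the
uniqueness region is covered in \cite{BGGS,EF} and $\lambda=O(1/\sqrt d)$ in
\cite{Sch}. Our contribution is the proof; we claim no new range of parameters.

The hardest step in \cite{Eft} is to show that the blocks have a simple
structure. There, one proves that most vertices of a long path can serve as block
boundaries. These events are dependent, and the argument goes through one-sided
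break-points, a second weighting, a comparison with a product measure and nested
moment generating function estimates. We never estimate the probability that a
vertex can serve as a boundary. Instead, a deterministic covering argument turns
a block of large diameter into {\em one} connected set whose high degree vertices
have too large a total degree. A Chernoff bound excludes all such sets.

The second saving is that our coupling asks less of the blocks. The partitions in
\cite{EHSV,Sch} are arranged so that a vertex outside a block has at most one
neighbour in it. In \cite{EHSV} the cycles are also kept away from the
boundaries, and in \cite{Sch} unicyclic blocks get a spectral estimate of their
own. We need none of these steps. Nor do we need disagreement percolation,
spectral independence, or results on the cores and the chromatic number of $\G$.
We quote only Path Coupling, the Chernoff bound and Cayley's formula.

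Several ideas are borrowed. Choosing the blocks through path weights is due to
\cite{Eft}. The closest precedent for our coupling is \cite[Section 3]{EHSV},
which weights a disagreement by the number of edges leaving its block and uses
induction over subtrees. Placing boundary conditions on edges, to be changed one
at a time, comes from Goldberg, Martin and Paterson \cite{GMP}. Our greedy
selection of paths is the classical proof of the Vitali covering lemma; a related
decomposition of $\G$, by a union of balls, is analysed in \cite{LMRW}. Union
bounds over subtrees are standard, and \cite[Section 3]{LY} has calculations
similar to ours.

\paragraph{Notation.}
Fix $\epsilon\in(0,1)$. We always take $d$ large in terms of $\epsilon$, and $n$
large in terms of $d$. Put
\[
\alpha=\epsilon/4,\qquad \theta=1-\alpha/2,\qquad \Delta=(1+\alpha)d,\qquad
L=\lceil d^{-1/3}\ln n\rceil .
\]
Degrees refer to the whole graph. A vertex $v$ is {\em high} if $\deg(v)>\Delta$
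and {\em low} otherwise. Its {\em load} $h(v)$ is $\deg(v)$ if it is high and $0$
if it is low, and $h(S)=\sum_{v\in S}h(v)$. A vertex set is {\em connected} if it
induces a connected subgraph. Paths are simple and may consist of one vertex. We
also view a path $P$ as a set of vertices, so $|P|$ counts vertices. We write
$\|\cdot\|$ for total variation distance.

\subsection{The Algorithm}

The algorithm has the same form as in \cite{Eft}, with a different rule for
choosing the blocks. It receives the graph, the parameter $k$ or $\lambda$ of the
Gibbs distribution $\mu$, and an error bound $\err\in(0,1)$.

\medskip\noindent
{\tt SetUp:} Compute the partition $\B$ of $V$ into blocks that is defined in
Section \ref{sec:blocks}. Take any proper colouring, respectively any independent
set, as $X_0$.

\medskip\noindent
{\tt Markov Chain:} To pass from $X_t$ to $X_{t+1}$, pick $B\in\B$ uniformly and
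redraw the configuration on $B$ from $\mu$, conditional on the configuration
outside $B$. This chain is the {\em block dynamics}. Output $X_T$, where
$T=\lceil (8n/\epsilon)\ln(n^2/\err)\rceil$.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ and every sufficiently large $d$, w.h.p. the graph
$\G$ is such that both statements below hold for all $\err\in(0,1)$.
\begin{description}
\item[colouring model:] If $k\geq(2+\epsilon)d$, the output is a proper
$k$-colouring whose law is within total variation distance $\err$ of $\mu$.
\item[hard-core model:] If $\lambda\leq(1-\epsilon)/d$, the output is an
independent set whose law is within total variation distance $\err$ of $\mu$.
\end{description}
In both cases the running time is $O(n^2\ln(n/\err))$.
\end{theorem}

\begin{remark}
These ranges contain $k\geq\frac{11}{2}d$ and $\lambda\leq\frac{1-\epsilon}{2d}$.
For $\err\leq 1/2$ the running time is at most $\ln(1/\err)\cdot O(n^3)$, which
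is the form stated in \cite[Theorem 1]{Eft}. The implied constant depends on
$\epsilon$, on $d$ and, polynomially, on $k$. We charge one step for an arithmetic
operation or a random choice. For fixed $k$ and rational $\lambda$, all the
numbers in a block update have $O(n)$ bits.
\end{remark}

\subsection{Analysis of the algorithm}

We have to construct the blocks, implement the chain and bound its mixing time.
An {\em entry path} of a block $B$ is a path inside $B$ whose first vertex has a
neighbour outside $B$.

\begin{theorem}\label{thm:blocks}
W.h.p. the partition $\B$ can be computed in time $O(n^2\ln n)$ and satisfies:
\begin{enumerate}[label=(\alph*)]
\item every block induces a tree with at most one extra edge, of diameter less
than $d^{-1/3}\ln n$;
\item every entry path $P$ of every block has $h(P)\leq 8\sqrt d\,|P|$.
\end{enumerate}
\end{theorem}

\noindent
Theorem \ref{thm:blocks} is proved in Section \ref{sec:blocks}. The next two
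results are deterministic. They hold for $\epsilon,d,k,\lambda$ as in Theorem
\ref{thm:main}, on any $n$-vertex graph with a partition satisfying (a) and (b).

\begin{lemma}\label{lem:update}
A transition of the block dynamics takes time $O(n)$, and so does finding a
configuration $X_0$.
\end{lemma}

\begin{theorem}\label{thm:mix}
In both models, for every $X_0$ and $t\geq 0$, the law $\nu_t$ of $X_t$ satisfies
\[
\|\nu_t-\mu\|\leq n^2\exp\left(-\frac{\epsilon t}{8n}\right).
\]
In particular, the block dynamics is ergodic and has mixing time $O(n\ln n)$.
\end{theorem}

\noindent
We prove Theorem \ref{thm:mix} in Section \ref{sec:mix} and Lemma
\ref{lem:update} in Section \ref{sec:update}. By the choice of $T$, these three
results give Theorem \ref{thm:main}.

\section{Rapid mixing -- Proof techniques}\label{sec:technique}

Let $\C$ be the set of spins: $\{1,\ldots,k\}$ for colourings, and $\{0,1\}$ for
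the hard-core model, where $1$ means occupied. Let $\dout(v)$ be the number of
neighbours of $v$ outside its own block. A disagreement at $v$ can spread only to
the blocks of these neighbours, so we measure distance by
\[
H(\sigma,\tau)=\sum_{v\,:\,\sigma(v)\neq\tau(v)}\bigl(1+\dout(v)\bigr).
\]
For distributions $\nu,\nu'$ on $\C^F$, where $F\subseteq V$, let $D(\nu,\nu')$
be the minimum of $\mathbb{E}[H(X,Y)]$ over all couplings $(X,Y)$ of $\nu$ and
$\nu'$. This is the usual transportation metric. Distinct configurations are at
distance between $1$ and $n^2$, so
\begin{equation}\label{eq:tv}
\|\nu-\nu'\|\leq D(\nu,\nu')\leq n^2 .
\end{equation}

\begin{theorem}[Path Coupling \cite{BD}; see {\cite[Chapter 14]{LPW}}]\label{thm:pc}
Let $K$ be a transition matrix on $\C^V$ and let $0<\beta<1$. Suppose that
$D(K(\sigma,\cdot),K(\tau,\cdot))\leq\beta H(\sigma,\tau)$ whenever $\sigma$ and
$\tau$ differ at exactly one vertex. Then $D(\nu K,\nu'K)\leq\beta D(\nu,\nu')$
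for all distributions $\nu,\nu'$ on $\C^V$.
\end{theorem}

We will show that a disagreement entering a block through one edge costs at most
$\theta$ in expectation. A low vertex will inherit a disagreement with probability
at most $\varrho=1/((1+3\alpha)d)$. Our assumptions on $k$, $\lambda$ and $d$ give
\begin{equation}\label{eq:rho}
\frac{1}{k-\Delta}\leq\varrho,\qquad \lambda\leq\varrho,\qquad
(\Delta+1)\varrho\leq 1-\alpha .
\end{equation}
For a high vertex we bound this probability by $1$. A disagreement at $v$ costs
one unit for $v$ itself, and it is passed on along at most $\deg(v)$ edges. This
suggests the weights
\[
W(v)=\begin{cases}1-\alpha&\text{if $v$ is low},\\ \deg(v)+1&\text{if $v$ is high},\end{cases}
\qquad\qquad W(P)=\prod_{v\in P}W(v),
\]
with $W(\emptyset)=1$. Property (b) says that along an entry path the low vertices
make up for the high ones.

\begin{lemma}\label{lem:weight}
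If (b) holds, then $W(P)\leq\theta$ for every entry path $P$.
\end{lemma}
\begin{proof}
For $x>d$ we have $x+1\leq(1-\alpha)\exp(x^{1/3})\leq(1-\alpha)\exp(d^{-2/3}x)$.
Thus every vertex satisfies $W(v)\leq(1-\alpha)\exp(d^{-2/3}h(v))$. By (b),
\[
W(P)\leq\left((1-\alpha)\exp(8d^{-1/6})\right)^{|P|}\leq\theta^{|P|}\leq\theta.
\qedhere
\]
\end{proof}

\section{Block Creation \& Proof of Theorem \ref{thm:blocks}}\label{sec:blocks}

\begin{definition}[Heavy paths \& blocks]
A path $P$ is {\em heavy} if $h(P)>4\sqrt d\,|P|$. Let $U$ be the set of vertices
that lie on some heavy path. The partition $\B$ consists of the vertex sets of the
components of $\G[U]$ and the singletons $\{v\}$ with $v\notin U$.
\end{definition}

\noindent
Thus every heavy path is contained in one block. The next proposition, proved in
Section \ref{sec:random}, lists all that we use about the random graph.

\begin{proposition}\label{prop:random}
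W.h.p. $\G$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every connected set $S$ with $|S|\geq L$ has $h(S)\leq\sqrt d\,|S|$.
\item Every connected set $S$ with $|S|\leq 4L$ spans at most $|S|$ edges.
\item At most $n^2$ paths have fewer than $L$ vertices.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:blocks}]
Assume (i)--(iii).

\smallskip\noindent{\em Property (b).}
Let $P$ be an entry path of $B$. Extend it at its first vertex by a neighbour
outside $B$. The extended path meets two blocks, so it is not heavy. Hence
$h(P)\leq 4\sqrt d\,(|P|+1)\leq 8\sqrt d\,|P|$.

\smallskip\noindent{\em Property (a).}
Let $B$ be a block, and measure distances in $\G[B]$. Suppose that some shortest
path $Q$ of $\G[B]$ has exactly $L$ vertices. Since $L\geq2$, we have
$B\subseteq U$. Go through the heavy paths that meet $Q$, from longest to
shortest, and keep each one that is vertex disjoint from those already kept. Call
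the kept paths $P_1,\ldots,P_m$, and let $\ell=\sum_i|P_i|$.

Each $x\in Q$ lies on a heavy path. That path, whether kept or not, meets some
$P_i$ that is at least as long. So $x$ is within distance $|P_i|-1$ of $P_i$, and
we assign $x$ to this $P_i$. Two vertices assigned to $P_i$ are within distance
$3(|P_i|-1)$ of each other. As $Q$ is a shortest path, at most $3|P_i|$ of its
vertices are assigned to $P_i$. Therefore $L\leq3\ell$.

The set $S=Q\cup P_1\cup\cdots\cup P_m$ is connected, and
$L\leq|S|\leq L+\ell\leq 4\ell$. The $P_i$ are disjoint and heavy, so
\[
h(S)\geq\sum_i h(P_i)>4\sqrt d\,\ell\geq\sqrt d\,|S|.
\]
This contradicts (i). Hence all shortest paths of $\G[B]$ have fewer than $L$
vertices, and the diameter is at most $L-2<d^{-1/3}\ln n$.

Now take a breadth first search tree of $\G[B]$. If two edges of $\G[B]$ were
missing from it, then the tree paths from the root to their ends would form a
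connected set $S$ with $|S|\leq4L$ spanning at least $|S|+1$ edges. This
contradicts (ii).

\smallskip\noindent{\em Running time.}
By (i), a heavy path has fewer than $L$ vertices. By (iii), depth first search
lists all such short paths and their loads in time $O(n^2L)$. This gives $U$, and
one more search gives $\B$.
\end{proof}

\section{Convergence \& Proof of Theorem \ref{thm:mix}}\label{sec:mix}

Say that two spins {\em clash} if they are equal, in the colouring model, or if
they are both $1$, in the hard-core model. A {\em boundary edge} of $F\subseteq V$
is an edge with exactly one end in $F$. A {\em boundary condition} $\eta$ for $F$
gives a spin to each boundary edge. It {\em allows} $\sigma\in\C^F$ if no two
adjacent vertices of $F$ have clashing spins, and no $\sigma(v)$ clashes with the
spin of a boundary edge at $v$. Let $\mu_F^\eta$ be the Gibbs distribution on the
allowed configurations: it is uniform for colourings, and proportional to
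$\lambda^{\sum_v\sigma(v)}$ for the hard-core model. The next lemma shows that it
is defined whenever we use it.

\begin{lemma}\label{lem:feasible}
Let $F=B\setminus P$, where $B$ is a block and $P$ is either empty or a path
inside $B$. Then every boundary condition for $F$ allows some configuration.
\end{lemma}
\begin{proof}
For the hard-core model take all spins equal to $0$. For colourings, note that a
high vertex $v\in F$ has $h(v)>8\sqrt d$, so by (b) it has no neighbour outside
$B$. It has at most two neighbours on $P$, since a third would give $B$ a second
cycle. Thus every vertex of $F$, high or low, meets at most $\Delta$ boundary
edges, and these leave it at least $k-\Delta\geq3$ colours. By (a), every
non-empty subgraph of $B$ has minimum degree at most $2$, so $F$ can be coloured
greedily.
\end{proof}

The following proposition is proved in Section \ref{sec:coupling}. We apply it only
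when $P$ is a single vertex, in which case $F=B$ and the bound is $\theta$. Longer
paths are there for the induction.

\begin{proposition}\label{prop:coupling}
Let $P$ be an entry path of a block $B$, with last vertex $v$. Put
$P'=P\setminus\{v\}$ and $F=B\setminus P'$. Let $\eta,\eta'$ be boundary
conditions for $F$ that differ on just one edge $e$, which is incident to $v$. Then
\[
D\bigl(\mu_F^{\eta},\mu_F^{\eta'}\bigr)\leq\theta/W(P').
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
An update of $B$ draws from $\mu_B^\eta$, where each boundary edge carries the
current spin of its outer end. By Lemma \ref{lem:feasible}, this rule defines a
transition matrix $K$ on all of $\C^V$. On the support of $\mu$ it is the block
dynamics, so $\mu K=\mu$.

Let $\sigma,\tau\in\C^V$ differ only at $w$, so that $H(\sigma,\tau)=1+\dout(w)$.
Update the same block $B$ in both. If $w\in B$, the boundary conditions agree, and
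we can make the two outcomes equal. If $w\notin B$ and $w$ has $j$ neighbours in
$B$, the boundary conditions differ on $j$ edges. Change these one at a time. The
inner end of each is an entry path, so Proposition \ref{prop:coupling} and the
triangle inequality give a coupling in which the expected distance grows by at
most $j\theta$. The numbers $j$ add up to $\dout(w)$. Averaging over the
$|\B|\leq n$ blocks, we get
\[
D(K(\sigma,\cdot),K(\tau,\cdot))
\leq H(\sigma,\tau)+\frac{\theta\,\dout(w)-H(\sigma,\tau)}{|\B|}
\leq\left(1-\frac{1-\theta}{n}\right)H(\sigma,\tau).
\]
Since $1-\theta=\epsilon/8$, Theorem \ref{thm:pc} and \eqref{eq:tv} complete the
proof.
\end{proof}

\section{Proof of Proposition \ref{prop:coupling}}\label{sec:coupling}

Write $\nu=\mu_F^\eta$ and $\nu'=\mu_F^{\eta'}$, and let $p=\|\nu-\nu'\|$. We
first show that
\begin{equation}\label{eq:p}
p\,(\deg(v)+1)\leq W(v).
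\end{equation}
This is trivial if $v$ is high, so let $v$ be low. By symmetry, assume that the
normalising constant of $\nu$ is at least that of $\nu'$. Then
$\nu(\sigma)\leq\nu'(\sigma)$ for every $\sigma$ that $\eta'$ allows, and hence
\[
p=\nu\bigl(\text{$\sigma(v)$ clashes with $\eta'(e)$}\bigr).
\]
Condition on the spins of $F\setminus\{v\}$. For colourings, $\sigma(v)$ is then
uniform on at least $k-\Delta$ colours. For the hard-core model, $\sigma(v)=1$
with probability at most $\lambda$. By \eqref{eq:rho} we get $p\leq\varrho$ in
both cases, and \eqref{eq:p} follows.

We now use induction on $|F|$. Draw spins $(a,a')$ from a maximal coupling of the
marginals of $\nu$ and $\nu'$ at $v$, so that $\Pr[a\neq a']\leq p$. Given the
spin $a$ at $v$, the law of the spins on $F\setminus\{v\}=B\setminus P$ under
$\nu$ is $\mu_{B\setminus P}^{\zeta}$, where $\zeta$ equals $a$ on the boundary
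edges that lead to $v$ and equals $\eta$ on all others. Define $\zeta'$ from $a'$
and $\eta'$ in the same way. Note that $e$ is not a boundary edge of
$B\setminus P$.

If $a=a'$, then $\zeta=\zeta'$ and we couple the remaining spins identically.
Otherwise $\zeta$ and $\zeta'$ differ exactly on the edges $vu_1,\ldots,vu_r$
that join $v$ to $B\setminus P$. Change these one at a time. Appending $u_i$ to
$P$ gives an entry path, so by the induction hypothesis each change costs at most
$\theta/W(P)$. Hence
\[
D\bigl(\mu_{B\setminus P}^{\zeta},\mu_{B\setminus P}^{\zeta'}\bigr)\leq r\theta/W(P).
\]
When $r=0$ no hypothesis is used, which covers the base case $|F|=1$. Finally,
$\dout(v)+r\leq\deg(v)$, and $\theta/W(P)\geq1$ by Lemma \ref{lem:weight}. Together
with \eqref{eq:p}, this gives
\[
D(\nu,\nu')\;\leq\; p\left(1+\dout(v)+\frac{r\theta}{W(P)}\right)
\;\leq\; p\,(\deg(v)+1)\frac{\theta}{W(P)}
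\;\leq\;\frac{\theta\, W(v)}{W(P)}\;=\;\frac{\theta}{W(P')},
\]
as required. \qed

\section{Proof of Proposition \ref{prop:random}}\label{sec:random}

By Cayley's formula, the expected number of trees with $s$ vertices contained in
$\G$ is
\begin{equation}\label{eq:trees}
\binom ns s^{s-2}(d/n)^{s-1}\leq n(ed)^s .
\end{equation}
So the expected number with at most $4L$ vertices is at most
$4Ln(ed)^{4L}\leq n^{3/2}$, and Markov's inequality gives (iii). Given that such a
tree is present, its vertex set spans two further edges with probability at most
$(4L)^4(d/n)^2$. Hence (ii) fails with probability $O(n^{-1/2}\ln^4n)$.

For (i) we use the Chernoff bound in the following form \cite[Chapter 1]{DP}. If
$Y$ is a sum of independent $[0,1]$-valued variables, $\mathbb{E}[Y]\leq y$ and
$0<\delta<1$, then $\Pr[Y\geq(1+\delta)y]\leq\exp(-\delta^2y/3)$.

Suppose that a connected set $S$ of size $s\geq L$ violates (i). Let $R$ be a
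spanning tree of $S$, and let $A$ be the set of high vertices in $S$. Then
\begin{equation}\label{eq:bad}
\sum_{v\in A}\deg(v)\geq(1+\alpha)M,\qquad\text{where } M=\max\{d|A|,\ s\sqrt d/2\}.
\end{equation}
Now fix any tree $R$ with $s$ vertices in the complete graph on $V$, and any
subset $A$ of its vertices. We bound the probability of \eqref{eq:bad} conditional
on $R\subseteq\G$. The edges of $R$ contribute at most
$2s\leq 4M/\sqrt d\leq\alpha M/2$ to the sum. The other pairs of vertices
contribute independently, at most $2$ each, and their total contribution $Z$ has
mean at most $d|A|\leq M$. Applying the Chernoff bound to $Z/2$, we see that the
conditional probability is at most
\[
\Pr[Z\geq(1+\alpha/2)M]\leq\exp(-\alpha^2M/24)\leq\exp(-\alpha^2s\sqrt d/48).
\]
There are $2^s$ choices of $A$. By \eqref{eq:trees}, property (i) fails with
probability at most
\[
n\sum_{s\geq L}\left(2ed\,\exp(-\alpha^2\sqrt d/48)\right)^s
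\leq n\sum_{s\geq L}\exp(-2d^{1/3}s)\leq\frac2n .
\]
This proves the proposition. \qed

\section{Proof of Lemma \ref{lem:update}}\label{sec:update}

This is the standard dynamic programme on a tree, as in \cite{DFFV}. Take a
spanning tree of the block $B$. If there is an extra edge $xy$, root the tree at
$x$; otherwise choose the root $x$ arbitrarily. Fix a spin for $x$, so that the
extra edge becomes a restriction on the spin of $y$. Working up from the leaves,
compute for each vertex $u$ and spin $a$ the total Gibbs weight of the allowed
configurations on the subtree of $u$ that give $u$ the spin $a$. Do this for every
spin of $x$. Then draw the spin of $x$, and the other spins from the root
downwards, with the probabilities that these totals determine. Each vertex meets
at most $\Delta$ boundary edges, so this samples $\mu_B^\eta$ in time
$O((|\C|^3+\Delta)|B|)=O(n)$.

To obtain $X_0$, start from any element of $\C^V$ and update each block once,
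which Lemma \ref{lem:feasible} permits. An update leaves no clash on the edges
that meet the block, and it does not affect other edges. The result is therefore a
proper colouring, respectively an independent set, and the total time is $O(n)$.
\qed

\end{document}
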